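# Queries Are Assignments: A Short Privacy Proof for Featherweight PINQ

Claude

*Autonomous unpublished manuscript*

**Abstract.** Featherweight PINQ is Ebadi and Sands's model of McSherry's PINQ system. Its main theorem says that every client program is differentially private. We give a short proof from the definitions. The probability of a run is stored in one extra variable, whose scaling factor is the budget spent so far. A query then becomes an ordinary stable assignment, and the theorem follows from one invariant with one inductive case.

## 1 Introduction

A randomised computation is $\varepsilon$-differentially private [5] if inserting or deleting one input record changes the probability of each outcome by a factor of at most $e^\varepsilon$. PINQ [8] aims to enforce this for arbitrary client code by controlling all access to the data. Ebadi and Sands [6] formalised its core as Featherweight PINQ. They proved the guarantee for clients that choose their transformations, queries and privacy parameters adaptively, and that see when a query is refused.

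**Foundations of the proof.** The argument of [6] compares runs on neighbouring inputs and carries two claims through the four rules of the semantics:

1. Corresponding tables differ in at most as many records as their *scaling factor*.
2. The probabilities of the two runs differ by at most the exponential of the spent budget.

We observe that the second claim is the first claim for one more variable. Once its answer is fixed, a query multiplies the probability of the run by a function of a table. This operation has stability $(1,\varepsilon)$, and the rule that charges the budget is exactly the rule that computes the scaling factor of its result. So no separate argument for sequential composition is needed.

Sections 2–4 recall the system. The whole proof of the theorem is Lemma 1 and Appendix A. It invokes no composition theorem and no lemma of [6].

## 2 PINQ

A PINQ client never sees a table. It can derive new tables from old ones and request noisy aggregates of them. Each table carries a scaling factor $s$, which is $1$ for the input. An $\varepsilon$-private query on the table costs $\varepsilon s$, and is refused if the budget cannot cover that cost.

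The following run starts with budget $1$. GroupBy has stability $2$ and Union has stability $(1,1)$.

| Request | Reply | Budget left | Read as | Scaling factor assigned |
|---|---|---|---|---|
| $g:=\mathrm{GroupBy}(\mathit{input})$ | | $1$ | itself | $2\cdot1=2$ |
| query $g$, $\varepsilon=0.2$ | $17$ | $0.6$ | $\pi:=\pi\cdot L_1(g)$ | $0+0.2\cdot2=0.4$ |
| $h:=\mathrm{Union}(g,\mathit{input})$ | | $0.6$ | itself | $2+1=3$ |
| query $h$, $\varepsilon=0.1$ | $40$ | $0.3$ | $\pi:=\pi\cdot L_2(h)$ | $0.4+0.1\cdot3=0.7$ |
| query $h$, $\varepsilon=0.2$ | refused | $0.3$ | nothing | |

The last two columns show how our proof reads the run. Here $L_1(g)$ and $L_2(h)$ are the probabilities of the replies $17$ and $40$. The variable $\pi$ starts with value $1$ and scaling factor $0$. It ends holding the probability of the run, with scaling factor $0.7$, the amount spent.

## 3 Idealised Program

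This section and the next restate the model of [6]. A *table* is a set of records, and $\ominus$ denotes symmetric difference. The client refers to tables through variables $x,x_1,x_2,\dots$

**Assignment.** The command $x:=F(x_1,\dots,x_n)$, with $n\ge0$, applies a table transformation $F$. Each $F$ comes with a *stability* $(c_1,\dots,c_n)\in\mathbb N^n$. This means that, when only the $i$th argument varies,

$$|F(\dots,X,\dots)\ominus F(\dots,X',\dots)|\le c_i\,|X\ominus X'|. \tag{S}$$

**Query.** A primitive query $Q$ maps a parameter $\varepsilon>0$ and a table to a discrete distribution on a set $\mathbf{Val}$. The model assumes that primitives are private: for every $v\in\mathbf{Val}$,

$$\Pr[Q(\varepsilon,X)=v]\le e^{\varepsilon}\Pr[Q(\varepsilon,X')=v]\qquad\text{whenever } |X\ominus X'|=1. \tag{P}$$

In the command $\mathsf{query}(x,f,\vec Q,\varepsilon)$, the function $f$ maps records to $\{1,\dots,k\}$, and $\vec Q$ lists $k$ primitives. These run independently on the $k$ parts into which $f$ divides the table. If $x$ holds $X$, the answer $\vec v\in\mathbf{Val}^k$ therefore has probability

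$$L(X)=\prod_{i=1}^k\Pr\big[Q_i(\varepsilon,\,X\cap f^{-1}(i))=v_i\big]. \tag{1}$$

We leave the dependence of $L$ on $f,\vec Q,\varepsilon,\vec v$ implicit.

**Definition 1 (Client program).** A client is a labelled transition system with initial state $P_0$, in which each state has either

- a single transition, labelled by the silent action $\tau$ or by an assignment; or
- a single pending query, with one transition labelled $\mathsf{query}(x,f,\vec Q,\varepsilon)\,?\,a$ for each reply $a\in\mathbf{Val}^k\cup\{\bot\}$.

The reply $\bot$ signals refusal. It appears in the rules of [6], so we list it among the labels. From now on the client is fixed and arbitrary.

## 4 Featherweight PINQ

### 4.1 The Protected System

The protected system consists of a remaining budget $b\ge0$ and an environment $E$. The environment binds each variable to a value, which is a table, and a scaling factor. If $E(x_i)=(u_i,s_i)$ and $F$ has stability $(c_1,\dots,c_n)$, then *performing* $x:=F(x_1,\dots,x_n)$ means making the update

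$$x\mapsto\Big(F(u_1,\dots,u_n),\ \sum_{i=1}^n c_is_i\Big). \tag{2}$$

### 4.2 The Transition System

**Definition 2 (Configurations).** A configuration is a triple $\langle P,E,b\rangle$, where $P$ is a client state. The configuration $\mathbf{Init}(T,B)$ has state $P_0$ and budget $B\ge0$. It binds $\mathit{input}$ to $(T,1)$ and all other variables to $(\emptyset,0)$.

**Definition 3 (Semantics).** A step from $\langle P,E,b\rangle$ advances the client along one of its transitions, by one of the rules below. In the last two, $E(x)=(X,s)$.

| Rule | Client label | Condition | Observation | Probability | Effect on $E,b$ |
|---|---|---|---|---|---|
| Silent | $\tau$ | | $\tau$ | $1$ | none |
| Assign | $x:=F(x_1,\dots,x_n)$ | | $\tau$ | $1$ | update (2) |
| Query$_\bot$ | $\mathsf{query}(x,f,\vec Q,\varepsilon)\,?\,\bot$ | $\varepsilon s>b$ | $\bot$ | $1$ | none |
| Query | $\mathsf{query}(x,f,\vec Q,\varepsilon)\,?\,\vec v$ | $\varepsilon s\le b$ | $\vec v$ | $L(X)$ | $b\mapsto b-\varepsilon s$ |

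As in [6], a step may have probability zero. The condition on Query keeps the budget in $[0,B]$.

## 5 Differential Privacy for Featherweight PINQ

### 5.1 Trace Semantics

A *run* is a finite sequence of consecutive steps. Its *trace* is the list of their observations, and its *probability* is the product of their probabilities. We write $\mathbb C_0\overset{t}{\Rightarrow}_p\mathbb C$ for a run from $\mathbb C_0$ to $\mathbb C$ with trace $t$ and probability $p$.

By Definition 1, a configuration has at most one step with a given observation, and hence at most one run with a given trace. We write $\Pr[\mathbb C_0\overset{t}{\Rightarrow}]$ for the probability of that run, or $0$ if there is none.

### 5.2 Differential Privacy for Traces

We extend the similarity relation of [6] from tables to numbers.

**Definition 4 (Similarity).** Let $r\ge0$ be real.

- For tables, $X\sim_r X'$ means $|X\ominus X'|\le r$.
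- For non-negative reals, $w\sim_r w'$ means $w\le e^rw'$ and $w'\le e^rw$.
- For configurations, $\mathbb C\sim\mathbb C'$ means that the client states, budgets and scaling factors agree, and that each variable with scaling factor $s$ holds $s$-similar tables in the two.

For tables and numbers alike, and for all $r,s\ge0$,

$$u\sim_r u,\qquad\text{and}\qquad u\sim_r u'\sim_s u''\ \text{ implies }\ u\sim_{r+s}u''. \tag{3}$$

An operation on tables and numbers has *stability* $(c_1,\dots,c_n)$, with real $c_i\ge0$, if replacing its $i$th argument by an $r$-similar one always gives a $c_ir$-similar result. By (S), table transformations keep their stabilities under this definition.

**Lemma 1 (Queries are stable).** *For $L$ as in (1), the operation $G(w,X)=w\cdot L(X)$ has stability $(1,\varepsilon)$.*

*Proof.* For the first argument, multiply the inequalities defining $w\sim_rw'$ by $L(X)\ge0$. For the second, inserting or deleting one record $z$ affects only the factor $i=f(z)$ in (1), so by (P) it gives an $\varepsilon$-similar result. An $r$-similar table is reached by at most $r$ such edits, so by (3) it gives an $\varepsilon r$-similar result. ∎

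**Theorem 1 (Ebadi and Sands).** *Suppose $T\sim_1T'$ and $\mathbf{Init}(T,B)\overset{t}{\Rightarrow}_p\mathbb C$. Let $b\in[0,B]$ be the budget remaining in $\mathbb C$. Then there is a run $\mathbf{Init}(T',B)\overset{t}{\Rightarrow}_q\mathbb C'$ with*

$$\mathbb C\sim\mathbb C'\qquad\text{and}\qquad p\le q\cdot\exp(B-b).$$

Theorem 1 of [6] asserts the bound $p\le q\cdot\exp(B-\varepsilon)$ for some $\varepsilon\le B$. Our statement names the witness, $\varepsilon=b$. Appendix A contains the proof.

**Corollary 1 ($B$-differential privacy).** *If $T\sim_1T'$, then for every trace $t$,*

$$\Pr[\mathbf{Init}(T,B)\overset{t}{\Rightarrow}]\le e^B\Pr[\mathbf{Init}(T',B)\overset{t}{\Rightarrow}].$$

*Proof.* If no run on $T$ has trace $t$, the left side is $0$. Otherwise apply Theorem 1 and use $b\ge0$. ∎

Summing gives the same bound for any set of traces of a given length.

## 6 Related Work

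The model, the theorem and the similarity invariant for tables are due to Ebadi and Sands [6], who build on their work with Schneider [7]. Stability and parallel queries come from McSherry [8]. The proof in [6] is an induction with the two hypotheses listed in Section 1 and a case for each rule. Its Assign case appeals to a lemma on stability in several arguments, which our inductive step proves directly. Its Query case bounds each part of the partition separately, sums the distances of the parts, and multiplies the result into the probability hypothesis. We have neither a probability hypothesis nor a Query case in the induction. Because Lemma 1 edits one record at a time, we also need no sum over the parts.

The closest later proof we know is that of Ektelo [12, Section 4.4]. It extends the argument of [6] to a more flexible partition operator. It retains a probability bound separate from similarity, and adds an induction over the graph of transformations.

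Another route uses the privacy filters of Rogers et al. [10], who show that adaptively chosen privacy parameters add up. Their result would supply the sequential composition step. One would still have to prove the table invariant and the bound for a single parallel query. In our proof those two arguments already give the whole theorem.

Several ideas we use are well known. Fixing the transcript to remove adaptivity goes back to Dwork et al. [5], and Cebere et al. [3] replay recorded answers on a neighbouring input to test libraries. Viewing privacy as a Lipschitz condition is central to Fuzz [9] and to metric privacy [4]. Fuzz puts a metric on distributions and has a rule for sequencing random computations, whereas we compare single numbers and sequence only deterministic assignments. Accumulating the weight of a fixed trace is standard in the semantics of probabilistic programs [2]. Barthe et al. [1] and LightDP [11] keep the privacy *cost* in an auxiliary variable.

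Our auxiliary variable holds the *probability*, so that the cost arises as its scaling factor under the existing rule (2). This identification is our contribution, and we know of no earlier proof of the theorem that uses it.

## 7 Limitation and Extension

**Scope.** Like [6], we treat pure differential privacy with discrete answers, and we do not model side channels. Nor do we cover PINQ's general partition operator, whose parts can be transformed further and queried at any later time under a shared charge.

**Extensions to the API.** Two extensions need no change to the proof. First, as proposed in [6], the client may read the budget and the scaling factors. These agree in the two runs, and reading them assigns nothing. Second, within a parallel query the choice of $Q_i$ may depend on the answers $v_1,\dots,v_{i-1}$. For fixed $\vec v$ the probability still has the form (1), so Lemma 1 applies.

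## 8 Conclusion

Featherweight PINQ keeps scaling factors for tables and a budget for queries. The spent budget is itself a scaling factor, namely that of the probability of the run. Differential privacy therefore follows from the fact that stable assignments keep scaling factors correct.

## A Proof of Theorem 1

**Replay.** The conditions in the rules test only scaling factors and the budget, and these are updated without reading any table. So the client transitions and rules of the given run also produce a run $\mathbf{Init}(T',B)\overset{t}{\Rightarrow}_q\mathbb C'$. At every stage the two runs have the same client state, scaling factors and budget.

**Queries as assignments.** In each run, extend the environment with a fresh variable $\pi$ bound to $(w,\sigma)$, where $w$ is the probability of that run so far and $\sigma$ is the budget spent so far. A Query step on a variable $x$ bound to $(X,s)$ changes this pair to

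$$\big(w\cdot L(X),\ \sigma+\varepsilon s\big)=\big(G(w,X),\ 1\cdot\sigma+\varepsilon\cdot s\big).$$

By Lemma 1, this is the update (2) for the assignment $\pi:=G(\pi,x)$. The other rules leave $\pi$ unchanged. Hence both runs act on their extended environments by the same sequence of stable assignments.

**Invariant.** We claim that after each of these assignments,

> every variable with scaling factor $s$ holds $s$-similar values in the two runs.

This holds at the start, since $T\sim_1T'$ and all other variables, including $\pi$, hold equal values. Suppose it holds before an assignment whose operation $H$ has stability $(c_1,\dots,c_n)$. The arguments in the two runs then satisfy $u_i\sim_{s_i}u_i'$, where the $s_i$ are their scaling factors. Replacing the arguments one at a time and using (3) gives

$$H(u_1,\dots,u_n)\ \sim_{\sum_i c_is_i}\ H(u_1',\dots,u_n').$$

The subscript is the scaling factor that (2) gives to the assigned variable, and no other variable changes. This proves the claim.

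At the end of the runs, the claim for the table variables gives $\mathbb C\sim\mathbb C'$. The claim for $\pi$ is $p\sim_{B-b}q$, which gives $p\le q\cdot\exp(B-b)$. ∎
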